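\documentclass[letterpaper,reqno,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\sF}{\mathcal F}
\newcommand{\sG}{\mathcal G}
\newcommand{\sM}{\mathcal M}
\newcommand{\sN}{\mathcal N}
\newcommand{\sW}{\mathcal W}
\newcommand{\vp}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\uV}{\underline V}
\newcommand{\tB}{\tilde B}
\newcommand{\br}{\bar\rho}
\newcommand{\tot}{\tfrac12}
\DeclareMathOperator{\drift}{drift}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Dual attainment in the basis-risk model]{Two thresholds for dual
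attainment in the basis-risk model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study when the dual problem of utility maximization with a bounded
nonreplicable endowment is solved by a countably additive martingale measure.
The market is the Black--Scholes model with a nonzero risk premium, the
endowment is a piecewise smooth function of an imperfectly correlated Brownian
factor, and relative risk aversion is bounded away from zero. The answer is
governed by the growth exponent $\gamma$ of marginal utility at zero wealth.
If $\gamma<\infty$ and the payoff is nondegenerate, there is no minimizer, even
when the endowment equals its infimum with positive probability. If
$\gamma=\infty$, there is one in two settings: when the factor is independent of
the stock and the payoff reaches its infimum at a point of H\"older continuity,
and when the worst outcome is isolated and relative risk aversion is
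nonincreasing. The facelifted dual problem has a second threshold. For constant
relative risk aversion $\gamma$ and a long put or digital option on the
nontraded asset, it has a minimizer if and only if the correlation satisfies
$\rho^2\le\gamma/(1+\gamma)$.
\end{abstract}

\maketitle

\section{Introduction}

Convex duality turns the choice of a portfolio into the choice of a pricing
measure. When the dual problem has a minimizer among the equivalent martingale
measures, its density is proportional to the agent's marginal utility. For
utilities on the positive half-line such a minimizer need not exist
\cite{KS99}, and its existence is equivalent to the uniqueness of marginal
prices for all bounded claims \cite{HKS05}. Without a random endowment, failure
is the exception. Kramkov and Weston \cite{KW16} rule it out, for example, in
Brownian models with a bounded market price of risk, when relative risk aversion
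is bounded away from zero and infinity.

\medskip

A nonreplicable endowment $\vp_T$ changes matters. Cvitani\'c, Schachermayer and
Wang \cite{CSW01} obtain a minimizer by admitting finitely additive measures.
Larsen, Soner and \v Zitkovi\'c \cite{LSZ14} showed that these are needed even
in the Black--Scholes model. They discovered a discontinuity of the value
function at maturity, the facelift, and proved that the dual objective can be
replaced by a smaller, facelifted one without changing its infimum. For an
endowment independent of the stock they deduced that no martingale measure is
optimal if
\begin{equation}\label{equ:int}
\EE\big[U'(\vp_T-\operatorname{ess\,inf}\vp_T)\big]<\infty.
\end{equation}
Later work represents the regular part of the minimizer by a local martingale
\cite{GLY16} and connects the singular part with intervals of marginal prices
\cite{LSZ20}.

Condition \eqref{equ:int} fails for every option that can expire worthless.
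For such claims one might expect the opposite conclusion, since an agent who may
receive nothing has good reason to keep some liquid wealth. It is also natural
to hope that the facelifted problem, from which the discontinuity has been
removed, always has a minimizer. We examine both questions in the basis-risk
model (see, e.g., \cite{Hen02}), which is the example of \cite{LSZ14} with a
correlation $\rho\in(-1,1)$ between the stock and the factor. Throughout, the
risk premium is nonzero, the payoff is bounded and piecewise $C^1$, and relative
risk aversion is bounded away from zero.

\medskip

Both expectations turn out to be wrong in general. The first question is
decided by the number
\begin{equation}\label{equ:gamma}
\gamma:=\limsup_{x\searrow0}\frac{\log U'(x)}{\log(1/x)}\in(0,\infty].
\end{equation}
If $\gamma<\infty$, no martingale measure is optimal. This needs only a
nondegeneracy condition, which all nonconstant continuous payoffs and step
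functions satisfy. The cause is a boundary layer in which wealth is
exponentially small in the reciprocal of the time to maturity. If
$\gamma=\infty$, an optimal martingale measure exists in two settings. In the
first, $\rho=0$ and the payoff reaches its infimum at a point of H\"older
continuity. In the second, $\rho$ is arbitrary, the worst outcome is isolated,
and relative risk aversion is nonincreasing. In these settings, therefore,
attainment is a property of the utility near zero. It does not depend on the
horizon, the initial capital or the particular nondegenerate payoff. The
existence result also shows that the general nonattainment statement
\cite[Corollary 4.3]{LSZ14} needs a further hypothesis; see
Remark~\ref{rem:compare}.

The second question is decided by the correlation. The facelifted problem has a
minimizer if $\rho^2<\gamma/(1+\gamma)$ and has none if
$\rho^2>\gamma/(1+\gamma)$. We prove this for put-type payoffs with constant
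relative risk aversion, and for nondegenerate payoffs with an isolated worst
outcome and nonincreasing relative risk aversion. Above the threshold the
marginal value of wealth is a strict local martingale, although all coefficients
of the model are constant. For a logarithmic investor who holds a put, this
happens exactly when $|\rho|>1/\sqrt2$. To our knowledge, neither threshold has
been identified before.

\medskip

Section~\ref{sec:example} introduces the market and illustrates the results.
Section~\ref{sec:general} states the theorems and reduces them to properties of
a single local martingale. Section~\ref{sec:layer} analyzes the boundary layer.
Section~\ref{sec:vol} bounds the optimal portfolio by a reflection argument,
which needs no smoothness of the value function. These bounds yield the critical
correlation in Section~\ref{sec:critical} and the existence results in
Section~\ref{sec:attain}.

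\section{An illustrative example}\label{sec:example}

\subsection{The market model}
Let $(B,W)$ be the coordinate process on the two-dimensional Wiener space over
$[0,T]$, with the augmented filtration $\{\sF_t\}$. The interest rate is zero.
The stock $S$ and the nontraded factor $\eta$ are given by
\[
dS_t=S_t\,d\tB_t,\qquad \tB_t:=B_t+\lambda t,\qquad
\eta_t:=\eta_0+\rho\tB_t+\br W_t,
\]
where $\lambda\ne0$, $|\rho|<1$ and $\br:=\sqrt{1-\rho^2}$. The agent receives
$\vp_T:=\vp(\eta_T)$ at time $T$, for a bounded function $\vp$. Other constant
volatilities, and other constant drifts of $\eta$, reduce to this case. By
shifting the initial capital we normalize the essential infimum of $\vp$ to
zero.

Let $\sM$ be the set of equivalent martingale measures. It contains the measure
$\QQ^0$ with density process $Z^0:=\mathcal E(-\lambda B)$, under which $\tB$
and $W$ are independent Brownian motions.

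\subsection{The dual problem and its facelift}
For a utility $U$ on $(0,\infty)$, let
\[
u(x):=\sup_\pi\EE\Big[U\Big(x+\int_0^T\pi\,dS+\vp_T\Big)\Big],
\]
where $\int\pi\,dS$ must be bounded from below. As usual, $U(0):=U(0+)$ and
$U:=-\infty$ on $(-\infty,0)$. Put
\[
V(y):=\sup_{x>0}\big(U(x)-xy\big),\qquad
\uV(y):=\sup_{x>0}\big(U(x+\vp_T)-xy\big).
\]
The random function $\uV$ is the facelift of \cite{LSZ14}. We have
$V(y)\le\uV(y)\le V(y)+y\vp_T$, and the second inequality is an equality exactly
when $y\le U'(\vp_T)$. For $z>0$, the \textbf{dual problem} and the
\textbf{facelifted problem} are
\begin{align}
v(z)&:=\inf_{\QQ\in\sM}\EE\Big[V\big(z\tfrac{d\QQ}{d\PP}\big)
       +z\tfrac{d\QQ}{d\PP}\vp_T\Big],\tag{D}\label{D}\\
\underline v(z)&:=\inf_{\QQ\in\sM}\EE\Big[\uV\big(z\tfrac{d\QQ}{d\PP}\big)\Big].
       \tag{F}\label{F}
\end{align}

\subsection{A put and a digital option}
The following is a special case of Theorems~\ref{thm:one} and~\ref{thm:two}.

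\begin{proposition}
Let $z>0$, and let $\vp$ be the put $\vp(y)=(1-e^{-y})^+$ or the digital option
$\vp(y)=\mathbf 1_{\{y>0\}}$.
\begin{enumerate}
\item If $U'(x)=x^{-\gamma}$ with $\gamma\in(0,\infty)$, then \eqref{D} has no
minimizer, and \eqref{F} has one if and only if $\rho^2\le\gamma/(1+\gamma)$.
\item If $U'(x)=x^{-1}e^{1/x}$, then \eqref{D} has a minimizer for the digital
option at every $\rho$, and for the put at $\rho=0$.
\end{enumerate}
\end{proposition}

\begin{remark}
Here is a heuristic for the first threshold when $\rho=0$. With time $\tau$ to
go, wealth $x=e^{-r^2/2\tau}$ buys a bet of order one on a move of size $r$ in
$\tB$. The expected gross return of this bet is about $e^{|\lambda|r}$, however
small $\tau$ is. If $\eta$ is at distance $d$ from $\{\vp=0\}$, the danger of
receiving nothing adds about $e^{-d^2/2\tau}U'(x)$ to marginal utility. When
$\gamma<\infty$ and $r$ is small, this term is negligible, and the agent
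gambles all liquid wealth away.
\end{remark}

\section{General preferences and endowments}\label{sec:general}

\subsection{Assumptions}
Write $A(x):=-xU''(x)/U'(x)$ for the relative risk aversion. The following
conditions are in force from now on.
\begin{itemize}
\item[(\textbf{A1})] $U\in C^2(0,\infty)$, $U'>0$, and $A\ge a$ for some
$a\in(0,1)$.
\item[(\textbf{A2})] $\vp:\R\to[0,\infty)$ is bounded, is $C^1$ outside a finite
set, and has essential infimum $0$.
\item[(\textbf{A3})] There is a point $y_0$ outside that finite set such that
$\vp(y_0)>0$ and $\lambda\vp(y_0)\ne\rho A(\vp(y_0))\vp'(y_0)$.
\end{itemize}
With $I:=(U')^{-1}$, condition (A1) gives
\begin{equation}\label{equ:scale}
U'(kx)\le k^{-a}U'(x),\qquad I(y/k)\le k^{1/a}I(y),\qquad k\ge1.
\end{equation}
In particular, the Inada conditions hold and $U$ is reasonably elastic. If $A$
is nonincreasing, then \eqref{equ:gamma} is a limit and equals $A(0+)=\sup A$.

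\begin{remark}
Suppose that $\vp$ is not a.e.\ zero. Then (A3) clearly holds if $\rho=0$, or if
$\vp$ is a positive constant on some interval. It also holds if $\vp$ is
continuous. Otherwise $U'(\vp(y))$ would be a multiple of $e^{-\lambda y/\rho}$
on each component of $\{\vp>0\}$. A finite endpoint is then excluded by
$U'(0+)=\infty$, and the whole line by the boundedness of $\vp$.
\end{remark}

Some of our results need one of the following conditions on the worst outcome.
\begin{itemize}
\item[(\textbf{B1})] $\rho=0$, and $\vp(y)\le C|y-y_*|^\alpha$ for all $y$, for
some $y_*\in\R$ and $C,\alpha>0$.
\item[(\textbf{B2})] $A$ is nonincreasing, and $\vp$ takes no values in
$(0,c_0)$, for some $c_0>0$.
\item[(\textbf{B3})] $A$ is constant, $\vp=0$ on $(-\infty,0]$, and
$\vp(y)\ge c_0\min(y,1)$ for $y>0$, for some $c_0>0$.
\end{itemize}
Under (B2) and under (B3), $\vp$ vanishes on an interval.

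\subsection{The main theorems}

\begin{theorem}\label{thm:one}
Assume \textup{(A1)--(A3)}, and let $z>0$.
\begin{enumerate}
\item If $\gamma<\infty$, then \eqref{D} has no minimizer.
\item If $\gamma=\infty$ and \textup{(B1)} or \textup{(B2)} holds, then
\eqref{D} has a unique minimizer.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:two}
Assume \textup{(A1)--(A3)} and either \textup{(B2)} or \textup{(B3)}, and let
$z>0$. Read $\gamma/(1+\gamma)$ as $1$ if $\gamma=\infty$.
\begin{enumerate}
\item If $\rho^2<\gamma/(1+\gamma)$, then \eqref{F} has a unique minimizer. The
same is true if $\rho^2=\gamma/(1+\gamma)$ and $A$ is constant.
\item If $\rho^2>\gamma/(1+\gamma)$, then \eqref{F} has no minimizer.
\end{enumerate}
\end{theorem}

A \textbf{conditional Davis price} of a bounded claim is a price at which no
purchase or sale of it raises the agent's optimal expected utility \cite{LSZ20}.

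\begin{corollary}\label{cor:davis}
Assume \textup{(A1)--(A3)} and either \textup{(B1)} or \textup{(B2)}, and let
the initial capital be $x>0$. Every bounded claim has a unique conditional Davis
price if and only if $\gamma=\infty$.
\end{corollary}

\begin{remark}\label{rem:compare}\
\begin{enumerate}
\item Corollary 4.3 in the arXiv version of \cite{LSZ14} asserts nonattainment
for large $z$ and every reasonably elastic utility. Its proof bounds
$z\,d\QQ/d\PP$ by a constant, whereas the argument yields only the random bound
$U'(\vp_T)$. Theorem~\ref{thm:one}(2) gives counterexamples. For power utilities
and the payoffs considered here, Theorem~\ref{thm:one}(1) confirms the
conclusion, and does so for all $z$.
\item We do not settle \eqref{D} for continuous payoffs when $\gamma=\infty$ and
$\rho\ne0$. Nor do we settle \eqref{F} at the critical correlation when $A$ is
not constant.
\end{enumerate}
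\end{remark}

\subsection{The optimal pair}
A \textbf{wealth process} is a nonnegative process $X_0+\int\pi\,d\tB$. A
\textbf{deflator} is a nonnegative process $Z^0H$, where $H-H_0$ is a stochastic
integral with respect to $W$. We use the same terms on subintervals of $[0,T]$.
The product of a wealth process and a deflator is a local martingale, hence a
supermartingale. The density processes of the measures in $\sM$ are the strictly
positive deflators that start at $1$ and are martingales. We write $\EE_t$ and
$\PP_t$ for conditioning on $\sF_t$.

\begin{lemma}\label{lem:steer}\
\begin{enumerate}
\item If $X=x+\int\pi\,dS$ is bounded from below and $X_T+\vp_T\ge0$, then
$X\ge0$.
\item Let $X$ be a wealth process, $s<t\le T$, $y\in\R$ and $\eps>0$. The
following event has a.s.\ positive $\PP_s$-probability: $|\eta_t-y|\le\eps$, and
throughout $[s,t]$ we have $X\le2X_s$ and $\eta$ stays within $\eps$ of the
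segment between $\eta_s$ and $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Modify $\QQ^0$ by giving $W$ the drift $-k(\eta-y)/\br$ after time $s$. Under
the resulting measure $\QQ^{(k)}\in\sM$, $X$ is a supermartingale and $\eta$ is
an Ornstein--Uhlenbeck process on $[s,T]$. The variable
$\sup_{u\ge s}|\eta_u-y-e^{-k(u-s)}(\eta_s-y)|$ is independent of $\sF_s$ and
tends to $0$ in law as $k\to\infty$. In (1) this gives $X_s\ge-\vp(y)$ at every
continuity point $y$ of $\vp$. For (2), combine it with
$\QQ^{(k)}_s[\sup_{u\ge s}X_u>2X_s]\le\tot$.
\end{proof}

\begin{proposition}\label{pro:pair}
For $z>0$ there are a wealth process $X$ and a strictly positive deflator $Z$,
with $Z_0=z$, such that $XZ$ is a martingale, $X>0$ on $[0,T)$, and
\begin{equation}\label{equ:term}
X_T=\big(I(Z_T)-\vp_T\big)^+.
\end{equation}
Problem \eqref{F} has a minimizer if and only if $Z$ is a martingale. Problem
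\eqref{D} has one if and only if, in addition, $Z_T\le U'(\vp_T)$ a.s. In either
case the minimizer is unique and has density $Z_T/z$.
\end{proposition}

\begin{proof}
The construction follows \cite{KS99}. Let $\mathcal D$ be the set of random
variables $Y\ge0$ with $\EE[YX'_T]\le zX'_0$ for all wealth processes $X'$. By
\eqref{equ:scale}, $\EE[\uV(zZ^0_T)]<\infty$. Also $\uV(y)\ge U(\eps)-\eps y$
for every $\eps>0$. Koml\'os' theorem and Fatou's lemma therefore give a
minimizer $Y$ of $\EE[\uV(\cdot)]$ on $\mathcal D$. The variable $YI(Y)$ is
integrable, because $yI(y)\le2^{1/a}(V(y)-V(2y))$.

Put $\underline I:=-\uV'=(I-\vp_T)^+$. For $Y'\in\mathcal D$ and
$Y_\eps:=(1-\eps)Y+\eps Y'$, convexity gives
$\EE[\underline I(Y_\eps)Y']\le\EE[\underline I(Y_\eps)Y]$. By Fatou's lemma,
\eqref{equ:scale} and dominated convergence,
\[
\EE[\underline I(Y)Y']\le\EE[\underline I(Y)Y]=:zx.
\]
In particular $Y>0$. By the bipolar relations \cite[Proposition 3.1]{KS99},
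$\underline I(Y)\le X_T$ for a wealth process with $X_0=x$, and $Y$ is dominated
by the terminal value of a supermartingale deflator starting at $z$. The latter
is the product of a strictly positive deflator $Z$ and a nonincreasing process
starting at $1$ \cite[Proposition 3.2]{LZ07}. Hence
\[
zx=\EE[\underline I(Y)Y]\le\EE[X_TY]\le\EE[X_TZ_T]\le zx.
\]
So $XZ$ is a martingale, $X_T=\underline I(Y)$, and $Z_T=Y$ on $\{X_T>0\}$. As
$Z_T\ge Y$, this proves \eqref{equ:term}.

On $\{X_t=0\}$ we have $X_T=0$ and $Z_T\ge U'(\sup\vp)$. Testing $Z$ against
$\mathcal E(k\tB)$ then gives $Z_t\ge U'(\sup\vp)e^{k\lambda(T-t)}$ for all
$k\in\R$. Thus $X>0$ on $[0,T)$.

By \cite[Theorem 3.1]{CSW01} and \cite[Theorem 2.10]{LZ13}, we have
$v(z)=\sup_{x'}(u(x')-x'z)$. By Lemma~\ref{lem:steer}(1), only wealth processes
matter in the definition of $u$. Fenchel's inequality now gives, for every
deflator $Z'$ with $Z'_0=z$,
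\[
\EE[\uV(Z_T)]=\EE[U(X_T+\vp_T)]-xz\le v(z)\le\EE[\uV(Z'_T)].
\]
Hence $v(z)=\underline v(z)=\EE[\uV(Z_T)]$. If $Z'$ also attains this value,
then $XZ'$ is a martingale and $X_T=\underline I(Z'_T)$. It follows that
$X_TZ'_T=X_TZ_T$, so $XZ'=XZ$ and $Z'=Z$. This proves the assertion about
\eqref{F}. The one about \eqref{D} follows from the equality case in
$\uV(y)\le V(y)+y\vp_T$.
\end{proof}

\subsection{Notation and first estimates}
From now on $z$ and the pair $(X,Z)$ are fixed. The letters $c,C$ denote
positive constants that do not depend on time and may change from line to line.
On $[0,T)$ write
\[
dX=X\theta\,d\tB,\qquad dZ=Z(-\lambda\,dB+\nu\,dW),\qquad \zeta:=\log Z,
\]
and note that $\int_0^T\nu^2dt<\infty$ a.s. For large $n$, let
$\sigma_n:=\inf\{t:\zeta_t\ge n\}$, with $\inf\emptyset=\infty$, and let
$\QQ_n\sim\PP$ have density $Z_{\sigma_n\wedge T}/z$. Then
\begin{equation}\label{equ:mart}
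Z\text{ is a martingale}\iff\lim_{n\to\infty}\QQ_n[\sigma_n\le T]=0.
\end{equation}
The \textbf{drift} of an It\^o process will mean its $dt$-coefficient when it is
written in terms of $d\tB$ and $dW-\nu\,dt$. This is its drift under $\QQ_n$ up
to $\sigma_n$. For example,
\[
\drift\zeta=\tot(\lambda^2+\nu^2),\qquad \drift\log(1/X)=\tot\theta^2.
\]

At a given time $t<T$ we use the abbreviations
\begin{gather*}
\tau:=T-t,\quad \beta:=\tB_T-\tB_t,\quad \omega:=W_T-W_t,\quad \xi:=X_T/X_t,\\
\chi:=Z^0_T/Z^0_t=e^{-\lambda\beta+\lambda^2\tau/2},\qquad
r_t:=\sqrt{2\tau\log^+(1/X_t)}.
\end{gather*}
Proposition~\ref{pro:pair} gives
\begin{equation}\label{equ:foc}
Z_t=\EE_t[Z_T\xi],\qquad Z_T\ge U'(X_T+\vp_T),\text{ with equality if }\xi>0.
\end{equation}
The process $B$ is still a Brownian motion in the filtration
$\sW_t:=\sF_t\vee\sigma(W)$. In this filtration $Z^0X$ is a supermartingale, and
so is $e^{-C_pt}X_t^p$ for $0<p<1$ and a suitable $C_p$. Therefore
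\begin{equation}\label{equ:gauss}
\begin{gathered}
\EE[\xi;|\beta|\le b\mid\sW_t]\le e^{|\lambda|b},\qquad
\EE[\xi^p\mid\sW_t]\le e^{C_pT},\\
\PP[|\beta|>b]\le2e^{|\lambda|b-b^2/2\tau}\le Ce^{-b^2/4\tau}.
\end{gathered}
\end{equation}
Let $U'_1:=\min(U',1)$, so that $xU_1'(x)\le Cx^{1-a}$. For any event $E$,
\begin{equation}\label{equ:hold}
\EE_t[U_1'(X_T)\xi;E]\le CX_t^{-a}\,\PP_t[E]^{a/2},\qquad
\EE_t[U_1'(X_T)\xi]\le Ce^{2|\lambda|r_t}.
\end{equation}
The first bound is H\"older's inequality. The second follows by splitting at
$|\beta|=2r_t$. Inequalities between continuous processes that are proved for
each fixed $t$ will be used for all $t$ simultaneously.

\begin{lemma}\label{lem:basic}\
\begin{enumerate}
\item $X_t\le CI(Z_t)$.
\item For every $t\in(0,T)$, the essential infimum of $X_t$ is $0$.
\item If $\vp$ vanishes on an interval, then
$U'(CX_t)\le Z_te^{C(1+\eta_t^2)/\tau}$. In particular,
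$r_t^2\le C(1+\eta_t^2+\zeta_t^+)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) This is the analogue of \cite[Lemma 3.6]{KW16}. Splitting \eqref{equ:foc} at
$\xi=\tot$ gives $Z_t\le\tot Z_t+U'(X_t/2)\EE_t[\xi^{1-a}]$. Hence
$Z_t\le CU'(X_t/2)$, and \eqref{equ:scale} applies.

(2) We argue as in \cite[Proposition 4.4]{LSZ14}. If $X_t\ge x_0>0$ a.s., then
$X\ge x_0$ on $[0,t]$, and by (1) $Z$ is bounded there by a constant $K$. Given
$B$, the $W$-integral $Z/Z^0$ is then a bounded martingale on $[0,t]$. So
$z\le K/Z^0_t$, which is impossible for $\lambda\ne0$.

(3) Let $y_*$ be the center of a bounded interval on which $\vp=0$. Let $\QQ$
arise from $\QQ^0$ by giving $W$ the drift $(y_*-\eta_t)/(\br\tau)$ after $t$.
Then $\QQ_t[\vp_T=0]\ge2c$, so $E:=\{\vp_T=0,\ \xi\le1/c\}$ has
$\QQ_t[E]\ge c$. The Cauchy--Schwarz inequality gives
$\PP_t[E]\ge e^{-C(1+\eta_t^2)/\tau}$. Finally,
$Z_t\ge\EE_t[Z_T]\ge U'(X_t/c)\PP_t[E]$.
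\end{proof}

\section{A boundary layer}\label{sec:layer}

In this section $\gamma<\infty$, so $U'(x)\le Cx^{-\gamma-1}$ for $x\le1$. Put
$f:=U'\circ\vp$. By (A3) there is $\eps_0>0$ such that $f$ is finite and $C^1$
on $[y_0-3\eps_0,y_0+3\eps_0]$, and $\lambda f+\rho f'$ does not vanish there.
Let $\iota=\pm1$ be its sign. For $|y-y_0|\le\eps_0$ and $0\le r\le\eps_0$, set
\[
F(y,r):=\max_{|b|\le r}e^{\lambda b}f(y+\rho b)
=e^{\lambda\iota r}f(y+\rho\iota r).
\]
This function is Lipschitz and satisfies $\partial_rF\ge c$. It describes the
marginal value of wealth inside the layer.

\begin{lemma}\label{lem:layer}
There is $r_0\in(0,\eps_0]$ with the following property. For all $t$ close
enough to $T$, on $\{|\eta_t-y_0|<\eps_0,\ r_t>r_0/4\}$,
\begin{align*}
Z_t&\ge F(\eta_t,r_t\wedge r_0)-C\tau^{1/3},\\
Z_t&\le F(\eta_t,r_t)+C\tau^{1/3}\quad\text{if, in addition, }r_t<r_0.
\end{align*}
\end{lemma}

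\begin{proof}
Write $r=r_t$ and $x=X_t=e^{-r^2/2\tau}$.

\emph{The lower bound.} Let $b:=\iota(r\wedge r_0-2\tau^{1/3})$. The variable
$\xi':=e^{b\beta/\tau-b^2/2\tau}$ is the terminal value of a wealth process
starting from $1$ at time $t$. Let $\QQ':=\xi'\QQ^0_t$. Then
$Z_t\ge\EE_t[Z_T\xi']=\EE^{\QQ'}[Z_T/\chi]$. Under $\QQ'$, $\beta-b$ and
$\omega$ are centered Gaussian with variance $\tau$, so
\[
E:=\{|\beta-b|\le\tau^{1/3},\ |\omega|\le\tau^{1/3}\}
\]
has probability at least $1-C\tau$. On $E$ we have
$\log\xi'\le(r-\tau^{1/3})^2/2\tau$. Markov's inequality under $\QQ^0_t$ gives
\[
\QQ'[E,\ X_T>\tau]\le e^{(r-\tau^{1/3})^2/2\tau}\,x/\tau\le C\tau.
\]
On $E\cap\{X_T\le\tau\}$ we have
$Z_T/\chi\ge U'(\tau+\vp_T)/\chi\ge F(\eta_t,r\wedge r_0)-C\tau^{1/3}$.

\emph{The upper bound.} We split $Z_t=\EE_t[Z_T\xi]$. The event $\{\xi\le x\}$
contributes at most $xZ_t$. On its complement,
$Z_T\le U'(X_T)\le Cx^{-2\gamma-2}U_1'(X_T)$. By \eqref{equ:hold}, the event
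$\{\xi>x,\ |\beta|+|\omega|>\eps_0\}$ contributes at most
$Cx^{-2\gamma-3}e^{-c/\tau}$, where $c$ does not depend on $r_0$. We choose
$r_0$ so small that this is at most $C\tau$.

On the remaining event, $Z_T\le f(\eta_T)\le C$ and $|\beta|\le\eps_0$. By
\eqref{equ:gauss}, each of the following parts of it contributes at most
$C\tau$:
\begin{itemize}
\item $|\omega|>\tau^{1/3}$, by conditioning on $\sW_t$;
\item $X_T>\tau^{-1/a}$, where $Z_T\le C\tau$;
\item $X_T\le\tau^{-1/a}$ and $|\beta|>r+\tau^{1/3}$, where
$\xi\le\tau^{-1/a}e^{r^2/2\tau}$.
\end{itemize}
On what is left, $Z_T/\chi\le F(\eta_t,r)+C\tau^{1/3}$. Since
$\EE_t[\chi\xi]\le1$, we obtain $(1-x)Z_t\le F(\eta_t,r)+C\tau^{1/3}$.
\end{proof}

It remains to show that the optimal wealth can stay in the layer until maturity.
A supermartingale rarely makes a large gain, so $r$ cannot fall quickly. By
Lemma~\ref{lem:layer}, neither can $Z$. But a continuous local martingale with
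small drawdowns hardly moves at all.

\begin{proposition}\label{pro:jump}
If $\gamma<\infty$, then with positive probability
\[
\liminf_{t\nearrow T}r_t>0,\qquad \vp_T>0,\qquad Z_T>U'(\vp_T).
\]
\end{proposition}

\begin{proof}
Put $t_j:=T-j^{-3}$ and $I_j:=[t_j,t_{j+1}]$, and let $N$ be large. By
Lemmas~\ref{lem:basic}(2) and~\ref{lem:steer}(2), the event
$\{|\eta_{t_N}-y_0|\le1/N,\ r_{t_N}\ge r_0\}$ has positive probability. We
condition on it.

Let $\sigma$ be the first time after $t_N$ at which $r=r_0/2$. For a constant
$K$ chosen below, let $\varrho$ be the first time $t\ge\sigma$ at which one of
the following occurs:
\begin{itemize}
\item $r_t\notin(r_0/3,2r_0/3)$;
\item $|\eta_t-y_0|\ge\eps_0/2$;
\item $t\in I_j$ and $\bar Z_t-Z_t\ge K/j$ for some $j$, where
$\bar Z_t:=\max_{[t_j\vee\sigma,t]}Z$.
\end{itemize}
Both times are set to $T$ if they do not occur before $T$. On
$I_j\cap[\sigma,\varrho]$ we have
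$d(\bar Z-Z)^2=-2(\bar Z-Z)\,dZ+d\langle Z\rangle$. Summing over $j$ gives
\begin{equation}\label{equ:qv}
\EE\big[\langle Z\rangle_\varrho-\langle Z\rangle_\sigma\big]
\le K^2\sum_{j\ge N}j^{-2}.
\end{equation}
With probability tending to $1$ as $N\to\infty$, all of the following hold:
\begin{enumerate}
\item[(i)] $|Z-Z_\sigma|\le N^{-1/4}$ on $[\sigma,\varrho]$;
\item[(ii)] $|\eta_t-\eta_{t_j}|\le1/j$ for all $j\ge N$ and $t\ge t_j$;
\item[(iii)] $X_u\le e^jX_s$ whenever $j\ge N$, $s\le u$ lie in $I_j$, and
$0<r_s\le r_0$.
\end{enumerate}
Indeed, (i) follows from \eqref{equ:qv} and (ii) from Gaussian tail bounds. If
(iii) fails in $I_j$, then $X$ visits one of the levels $e^{-i}$,
$0\le i\le Cj^3$, after $t_j$ and later exceeds $e^{j-1-i}$. Since
$e^{-Ct}\sqrt{X_t}$ is a supermartingale, this has probability at most
$Cj^3e^{-j/2}$, which is summable.

Suppose that (i)--(iii) hold. For $s\le u$ in $I_j\cap[\sigma,\varrho]$, (iii)
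gives $r_u^2\ge(1-3/j)r_s^2-2j^{-2}$, so $r_u\ge r_s-C/j$. Together with (ii)
and Lemma~\ref{lem:layer}, this yields $Z_u\ge Z_s-C_1/j$, with $C_1$
independent of $K$. Take $K:=2C_1$. By (i), (ii) and $\partial_rF\ge c$, the
same lemma gives $|r-r_0/2|\le CN^{-1/4}$ on $[\sigma,\varrho]\cap[0,T)$. For
large $N$, therefore, $\varrho=T$ and $r\ge r_0/3$ on $[t_N,T)$. Letting
$t\nearrow T$ in the lower bound of Lemma~\ref{lem:layer}, we get
$Z_T\ge F(\eta_T,r_0/3)>f(\eta_T)$.
\end{proof}

Propositions~\ref{pro:pair} and~\ref{pro:jump} prove Theorem~\ref{thm:one}(1).

\section{Bounds on the optimal portfolio}\label{sec:vol}

Put
\[
\kappa:=\rho/\br,\qquad \mu:=\lambda+\kappa\nu,\qquad
\delta(y):=\sup_{w\ge y}\frac1{A(I(w))}\le\frac1a.
\]
Formally, $\mu/\theta$ is the relative risk aversion of the value function. We
bound this ratio by perturbing the Brownian motion $B^\perp:=\br B-\rho W$,
which is independent of $\eta$. The perturbation is in the spirit of the
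decoupling method of \cite{GY21}.

For $t<s<T$, let $\Theta$ be the transformation of Wiener space that leaves
$\eta$ unchanged and reverses the sign of the increments of $B^\perp$ on
$[t,s]$. It preserves $\PP$, the path up to $t$, and the increments of $(B,W)$
after $s$. Put $X':=X\circ\Theta$ and $Z':=Z\circ\Theta$. On $[s,T]$, $X'$ is a
wealth process, $Z'$ is a deflator, and $X'Z'$ is a martingale. The pair
satisfies \eqref{equ:term} with the same $\vp_T$.

\begin{lemma}\label{lem:expand}
Let $N:=(B^\perp_s-B^\perp_t)/\sqrt{s-t}$. For almost every $t$,
\[
\frac{X_s-X'_s}{X_s}=2\br\sqrt{s-t}\,\big(\theta_tN+o(1)\big),\qquad
\frac{Z'_s-Z_s}{Z_s}=2\br\sqrt{s-t}\,\big(\mu_tN+o(1)\big),
\]
where $o(1)\to0$ in probability as $s\searrow t$.
\end{lemma}

\begin{proof}
By Fubini's theorem, almost every $t$ is a.s.\ an $L^2$-Lebesgue point of the
integrands $X\theta$ and $Z\nu$. At such $t$, up to errors that are
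$o(\sqrt{s-t})$ in probability,
\[
X_s-X_t=X_t\theta_t(B_s-B_t),\qquad
Z_s-Z_t=Z_t\big(-\lambda(B_s-B_t)+\nu_t(W_s-W_t)\big).
\]
Compose with $\Theta$ and subtract. The transformation lowers $B_s-B_t$ by
$2\br\sqrt{s-t}\,N$ and raises $W_s-W_t$ by $2\rho\sqrt{s-t}\,N$.
\end{proof}

The next lemma uses finite-difference versions of the two quadratic problems of
Kramkov and S\^\i rbu \cite{KS06}. Bounds on $\theta$ are understood
$dt\otimes d\PP$-a.e.

\begin{lemma}\label{lem:vol}\
\begin{enumerate}
\item If $A\le\gamma<\infty$, then $|\mu|\le\gamma|\theta|$.
\item Let $O\subset\R\times(0,\infty)$ be open, and let $\Lambda\ge0$ be a
continuous adapted process on $[0,T)$. Suppose that for every $s<T$ there is an
$\sF_s$-measurable $n\in[0,1)$ such that, on $\{(\eta_s,Z_s)\in O\}$,
\begin{equation}\label{equ:test}
\EE_s\big[\delta(Z_T)Z_TI(Z_T);\ X_T>0,\ Z_T>nZ_s\chi\big]
\le(1-n)^2\Lambda_sX_sZ_s,
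\end{equation}
where $\chi=Z^0_T/Z^0_s$. Then $|\theta|\le\Lambda|\mu|$ on
$\{(\eta,Z)\in O\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The process $\Pi:=(Z'-Z)(X-X')$ is a supermartingale on $[s,T]$, because $XZ$
and $X'Z'$ are martingales. By \eqref{equ:term}, $\Pi_T\ge0$.

(1) On $\{X_T>0,\ Z_T>Z'_T\}$ we have
\[
X'_T-X_T=I(Z'_T)-I(Z_T)\ge(Z_T-Z'_T)X_T/(\gamma Z_T).
\]
Thus $X_T(Z_T-Z'_T)^+\le(\gamma X_TZ_T\Pi_T)^{1/2}$. By the Cauchy--Schwarz
inequality,
\[
X_s(Z_s-Z'_s)\le\EE_s[X_T(Z_T-Z'_T)]+\big(\EE_s[X_TZ'_T]-X_sZ'_s\big)
\le(\gamma X_sZ_s\Pi_s)^{1/2}.
\]
Hence $(Z_s-Z'_s)^+/Z_s\le\gamma(X'_s-X_s)^+/X_s$. Let $s\searrow t$. By
Lemma~\ref{lem:expand}, $(-\mu_tN)^+\le\gamma(-\theta_tN)^+$ for a standard
normal $N$ independent of $\sF_t$. This proves (1).

(2) Let $H:=Z/Z^0$, and let $Y$ be $Z^0(H-nH_s)$, absorbed at zero. This is a
deflator on $[s,T]$ with $0\le Y\le Z$, so $XY$ is a martingale. On $\{Y_T>0\}$
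we have $Z_T>nZ_s\chi$. Put
$G:=\mathbf 1_{\{X_T>0\}}\delta(Z_T)I(Z_T)/Z_T$. On $\{X_T>X'_T\}$,
\[
X_T-X'_T\le I(Z_T)-I(Z'_T)\le G\,(Z'_T-Z_T).
\]
Consequently,
\[
Y_s(X_s-X'_s)\le\EE_s[Y_T(X_T-X'_T)^+]\le\big(\EE_s[Y_T^2G]\,\Pi_s\big)^{1/2}.
\]
Since $Y_s=(1-n)Z_s$, condition \eqref{equ:test} yields
$(X_s-X'_s)^+/X_s\le\Lambda_s(Z'_s-Z_s)^+/Z_s$ on $\{(\eta_s,Z_s)\in O\}$. Now
let $s\searrow t$ as before.
\end{proof}

\section{The critical correlation}\label{sec:critical}

In this section (B2) or (B3) holds; if both do, fix one of them. Then
$\delta=1/(A\circ I)$, and $\delta(y)\searrow1/\gamma$ as $y\to\infty$. The
threshold in Theorem~\ref{thm:two} reads $\kappa^2=\gamma$. For a large constant
$C_0$, define
\[
\Psi(y):=\begin{cases}
e^{C_0(1+|y|)}&\text{under (B2)},\\
e^{C_0}\big(e^{C_0|y|}+(y^+)^{-C_0}\big)\in(0,\infty]&\text{under (B3)},
\end{cases}
\]
and let $\sG:=\{Z>\Psi(\eta)\}$. On $\sG$ the marginal value of wealth comes
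almost entirely from the worst outcome. We take $C_0$ so large that
$\Psi\ge U'\circ\vp$ on $\{\vp>0\}$. By Lemma~\ref{lem:basic}(3),
\begin{equation}\label{equ:rsmall}
r^2\le C\zeta^2/C_0\quad\text{on }\sG,
\end{equation}
with $C$ independent of $C_0$.

\subsection{A drift inequality}

\begin{proposition}\label{pro:drift}
If $C_0$ is large enough, there is an It\^o process $\Delta$ on $[0,T)$, with
$dW$-coefficient $\Delta^W$, such that on $\sG$ we have $0\le\Delta\le C$ and
\begin{equation}\label{equ:drift}
\drift\big(\log(1/X)-\Delta\big)\le
\tot\delta(\sqrt Z)^2\mu^2+CZ^{-c}(1+\nu^2)-(\Delta^W)^2.
\end{equation}
\end{proposition}

\begin{proof}[Proof under \textup{(B2)}]
We take $\Delta=0$ and verify \eqref{equ:test} on $\sG$ with $n=Z_s^{-1/4}$. We
may assume that $\sqrt{Z_s}\ge U'(c_0)$. If $X_T>0$ and $Z_T\ge\sqrt{Z_s}$, then
$\vp_T<I(Z_T)\le c_0$, so $\vp_T=0$ and $I(Z_T)=X_T$. This part of the
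expectation is at most $\delta(\sqrt{Z_s})X_sZ_s$.

On the other part, $\chi<Z_T<\sqrt{Z_s}$ and $\chi<Z_s^{-1/4}$. For large $C_0$,
it is at most
\[
C\sqrt{Z_s}\,\EE_s\big[\chi^{-1/a};\ \log\chi<-\zeta_s/4\big]
\le C\sqrt{Z_s}\,e^{-c\zeta_s^2/(T-s)}\le C\sqrt{Z_s}\,X_s,
\]
where the last step uses \eqref{equ:rsmall}. Lemma~\ref{lem:vol}(2) gives
$|\theta|\le(\delta(\sqrt Z)+CZ^{-1/4})|\mu|$ on $\sG$, and \eqref{equ:drift}
follows.
\end{proof}

Under (B3) we may take $U'(x)=x^{-\gamma}$. We compare the agent with one who
derives utility from the event $\{\eta_T<0\}$ only. That problem is solved by
Zariphopoulou's power transformation \cite{Zar01}. Let $\Phi$ be the standard
normal distribution function, and put
\[
p:=\br^2+\frac{\rho^2}\gamma,\qquad
h(t,y):=e^{\lambda^2(1-\gamma)\tau/2\gamma}\,
\Phi\Big(-\frac{y+\lambda\rho\tau/\gamma}{\sqrt\tau}\Big)^{1/p},\qquad
g:=\partial_y\log h.
\]
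Then $|g|\le C(1+|y|)/\tau$, and a direct computation shows that
\begin{equation}\label{equ:pde}
\partial_t\log h+\tot\partial_yg+\tfrac1{2\gamma}(\lambda+\rho g)^2
+\tot\br^2g^2=\tot\lambda^2.
\end{equation}
Set $m_t:=X_t^{-\gamma}h(t,\eta_t)$ and $D:=\log(Z/m)$.

\begin{lemma}\label{lem:D}
Under \textup{(B3)}, $D\ge0$. If $C_0$ is large enough, then $D\le CZ^{-c}$ on
$\sG$.
\end{lemma}

\begin{proof}
\emph{Step 1.} Fix $t<T$ and an $\sF_t$-measurable $w\ge0$. In this step $h$
and $g$ are evaluated at $(u,\eta_u-w)$. Let $X^*$ be the wealth process with
$X^*_t=X_t$ and $dX^*=X^*\gamma^{-1}(\lambda+\rho g)\,d\tB$, and put
$Z^*:=(X^*)^{-\gamma}h$. By \eqref{equ:pde},
$dZ^*=Z^*(-\lambda\,dB+\br g\,dW)$, so $Z^*$ is a deflator. Both processes
extend continuously to $T$. On $E:=\{\eta_T<w\}$ the path of $g$ is bounded and
$Z^*_T=(X^*_T)^{-\gamma}$.

Up to an $\sF_t$-measurable factor, $X^*Z^*$ is the product of
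\[
\Phi\Big(-\frac{\eta_u-w+\lambda\rho(T-u)/\gamma}{\sqrt{T-u}}\Big)\,
\mathcal E\Big(\lambda\rho\big(\tfrac1\gamma-1\big)(\rho B+\br W)\Big)_u
\]
and the stochastic exponential of a $B^\perp$-integral. The first factor is a
martingale that vanishes at $T$ outside $E$. The integrand of the second is
determined by $\eta$ and $w$, and is bounded along paths in $E$. Conditioning on
$\eta$ shows that $\mathbf 1_EX^*_TZ^*_T/(X_tZ^*_t)$ is a $\PP_t$-probability
density. Let $\EE^*$ be the corresponding expectation, and put
$\xi_*:=X_T/X^*_T$ and $\chi_*:=Z_T/Z^*_T$. Then
\[
\EE^*[\xi_*]\le1,\qquad \EE^*[\chi_*]\le Z_t/Z^*_t,\qquad
\chi_*\xi_*^\gamma\le1.
\]
If $w=0$, the last inequality is an equality, and Jensen's inequality gives
$Z_t\ge Z^*_t=m_t$.

For general $w$, let $R:=\EE_t[Z_T\xi;\eta_T\ge w]$, so that
$Z_t-R=Z^*_t\,\EE^*[\chi_*\xi_*]$. We bound $\chi_*\xi_*$ by $\xi_*^{1-\gamma}$
if $\gamma\le1$, and by $\chi_*^{1-1/\gamma}$ otherwise. Jensen's inequality
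gives
\begin{equation}\label{equ:sandwich}
1-R/Z_t\le(Z^*_t/Z_t)^{1\wedge1/\gamma}.
\end{equation}

\emph{Step 2.} Work on $\sG$, write $d:=\eta_t>0$, $r:=r_t$, and take
$w:=\tau Z_t^{-1/4\gamma}$. The bound on $g$ gives
$\log(Z^*_t/m_t)\le C(1+d)w/\tau\le CZ_t^{-c}$. By \eqref{equ:sandwich}, it
suffices to show that $R\le CZ_t^{7/8}$.

By \eqref{equ:hold} and \eqref{equ:rsmall},
$\EE_t[U'_1(X_T)\xi]\le CZ_t^{1/8}$ for large $C_0$. For $y>0$ we have
\begin{equation}\label{equ:off}
Z_T\le C(1+y^{-\gamma})\,U_1'(X_T)\quad\text{on }\{\xi>0,\ \eta_T\ge y\}.
\end{equation}
If $\tau^{-\gamma}\le\sqrt{Z_t}$, then $w^{-\gamma}\le Z_t^{3/4}$ and we are
done.

Suppose now that $Z_t<\tau^{-2\gamma}$. Since $Z_t>\Psi(d)$, a large $C_0$ makes
$\tau$ as small as we wish, and ensures that $d\ge\tau^{1/4}$ and
$d^{-\gamma}\le Z_t^{1/8}$. In particular $d^2/\tau\ge\tau^{-1/2}$. From
$m_t\le Z_t<\tau^{-2\gamma}$ and the tail asymptotics of $\Phi$ we get
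$r^2\le(1+o(1))d^2/(\gamma p)$ as $\tau\to0$. Since $\gamma p>\rho^2$, there is
a constant $\eps>0$ with $|\rho|r\le(1-3\eps)d$.

By \eqref{equ:off}, the part of $R$ on which $\eta_T\ge\eps d$ or $X_T>1$ is at
most $CZ_t^{1/4}$. On the rest, $\xi\le e^{r^2/2\tau}$, and either
$|\beta|>r+\eps d$ or $|\omega|>\eps d$. By \eqref{equ:gauss} and
\eqref{equ:off}, this part is at most
\[
C(1+w^{-\gamma})\,e^{|\lambda|(r+d)}\,e^{-\eps^2d^2/2\tau}.
\]
The factors before the last one are bounded by a power of $1/\tau$, so the whole
expression is bounded.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:drift} under \textup{(B3)}]
The diffusion coefficients of $D$ are $v_1:=\gamma\theta-\lambda-\rho g$ and
$v_2:=\nu-\br g$. From this and \eqref{equ:pde},
\[
\gamma\theta=\mu+v_1-\kappa v_2,\qquad
\drift D=\tfrac1{2\gamma}v_1^2+\tot v_2^2-\theta v_1.
\]
Put $|v|^2:=v_1^2+v_2^2$, $\bar\nu:=1+|\nu|$ and $\Delta:=D^2Z^c$, with $c$ from
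Lemma~\ref{lem:D}. On $\sG$ we have $0\le DZ^c\le C$, and It\^o's formula gives
\begin{align*}
\drift\Delta&\ge Z^c|v|^2-C|v|(|v|+\bar\nu)-CZ^{-c}\bar\nu^2,\\
\tot\theta^2+(\Delta^W)^2&\le\tfrac1{2\gamma^2}\mu^2+C|v|(|v|+\bar\nu)
+CZ^{-c}\bar\nu^2.
\end{align*}
We have $2C|v|\bar\nu\le\tot Z^c|v|^2+2C^2Z^{-c}\bar\nu^2$. Enlarge $C_0$ so
that $Z^c\ge4C$ on $\sG$. Subtracting the first line from the second then gives
\eqref{equ:drift}.
\end{proof}

\subsection{Two more lemmas}

\begin{lemma}\label{lem:ZT}
$Z_T\le\Psi(\eta_T)$ a.s.\ on $\{\vp_T>0\}$.
\end{lemma}

\begin{proof}
A path with $Z_T>\Psi(\eta_T)$ stays in $\sG$ near $T$ and has $\sigma_n>T$ for
some $n$. Near $T$, the process $\log(1/X)-\Delta$ is bounded from below along
such a path, and the positive part of its drift is integrable by
\eqref{equ:drift}. Its $\QQ_n$-local martingale part is therefore bounded from
below, and so converges, a.s.\ on this event. Hence $X_T>0$ and
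$Z_T<U'(\vp_T)$. By the choice of $\Psi$, this forces $\vp_T=0$.
\end{proof}

Under (B3), let $\sN:=\{\eta_t\le K\sqrt{T-t}\}$, where $K^2:=8(2C_0+1)$. Under
(B2), let $\sN:=\emptyset$. For a stopping time $\sigma$, let $\sigma'$ be the
first entry into $\sN$ at or after $\sigma$. Let $\Psi^*_\sigma$ be the supremum
of $\Psi(\eta)$ over $[\sigma,\sigma')\cap[0,T]$, with $\sup\emptyset=0$.

\begin{lemma}\label{lem:near}\
\begin{enumerate}
\item $\EE_\sigma[\Psi^*_\sigma]$ is a.s.\ finite and at most
$C\Psi(\eta_\sigma)$.
\item On $\sN$ we have $Z_t\le C\,\EE_t[Z_T]$ and $X_t\ge cI(Z_t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Under (B2), (1) is a Gaussian moment bound and (2) is void. Assume (B3).

(1) Only the term $\eta^{-C_0}$ needs attention. Put $N:=2C_0$ and
$k:=K^2/2=4(N+1)$. Before $\sigma'$, the process $P_t:=\eta_t^2-k(T-t)$ lies
between $\eta_t^2/2$ and $\eta_t^2$. Under $\QQ^0$, the $dt$-coefficient of
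$P^{-N}$ is
\[
NP^{-N-1}\big(2(N+1)\eta^2/P-1-k\big)\le0.
\]
By the maximal inequality for this supermartingale, the conditional second
moment of $\sup\eta^{-C_0}$ under $\QQ^0$ is at most $C\eta_\sigma^{-2C_0}$. Now
apply the Cauchy--Schwarz inequality.

(2) At $t=T$ this follows from \eqref{equ:term}. For $t<T$, we have
$\PP_t[\eta_T<0,\ \xi\le C]\ge c$ on $\sN$, by \eqref{equ:gauss}. Hence
$Z_t\ge\EE_t[Z_T]\ge cX_t^{-\gamma}$. Also $X_t^{-\gamma}\ge cZ_t$ by
Lemma~\ref{lem:basic}(1).
\end{proof}

\subsection{A proof of Theorem \ref{thm:two}(1)}
We verify \eqref{equ:mart}. Let $j<k<n$, and let $\varrho$ be the first time at
or after $\sigma_k$ at which the path is outside $\sG$. The event
$\{\sigma_n\le T\}$ is covered by
\begin{gather*}
E_1:=\{\sigma_j'\le\sigma_n\le T\},\qquad
E_2:=\{\varrho\le\sigma_n\le T,\ \varrho<\sigma_j'\},\\
E_3:=\{\sigma_n\le T,\ \sigma_n<\varrho\}.
\end{gather*}
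By Lemma~\ref{lem:near}(2), $\QQ_n[E_1]\le C\,\EE[Z_T;\sigma_j\le T]$, which
tends to $0$ as $j\to\infty$. Since $Z_\varrho\le\Psi(\eta_\varrho)$,
\[
\QQ_n[E_2]\le\EE^{\QQ_j}\Big[1\wedge
e^{-j}\,\EE_{\sigma_j}[\Psi^*_{\sigma_j};\ \sigma_k\le T]\Big].
\]
For fixed $j$ this tends to $0$ as $k\to\infty$, by Lemma~\ref{lem:near}(1).
Both bounds are uniform in $n$. It remains to show that $\QQ_n[E_3]\to0$ as
$n\to\infty$, for fixed $k$.

We work on $[\sigma_k,\varrho\wedge\sigma_n\wedge T)$. The measures $\QQ_n$
agree on $\sF_{\sigma_k}$. So if a fixed nonnegative process has drift at most
$C$ on this interval, the laws of its supremum under $\QQ_n$ are tight in $n$.

If $\kappa^2<\gamma$, choose $\kappa_1$ with $\kappa^2<\kappa_1^2<\gamma$. If
$\kappa^2=\gamma$, put $\kappa_1:=\kappa$. With $C$ and $c$ from
\eqref{equ:drift}, define for $u\ge0$
\begin{gather*}
q(u):=\kappa_1^2\,\delta(e^{u/2})^2+2Ce^{-cu},\qquad
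\Gamma(u):=\int_0^u(1-e^{w-u})q(w)\,dw,\\
J(u):=\int_0^u\delta(e^w)\,dw=\log\frac{I(1)}{I(e^u)}.
\end{gather*}
Then $\Gamma'+\Gamma''=q$, so
$\drift\Gamma(\zeta)=\tot q(\zeta)(\lambda^2+\nu^2)$. By
Lemma~\ref{lem:basic}(1),
\[
\ell:=\log(1/X)-\Delta-\Gamma(\zeta)\ge J(\zeta)-\Gamma(\zeta)-C.
\]

\emph{The case $\kappa^2<\gamma$.} Here $\mu^2\le\kappa_1^2\nu^2+C$, so
\eqref{equ:drift} gives $\drift\ell\le C$. We have $J(u)\to\infty$, and
\[
\Gamma(u)\le C+2\kappa_1^2\int_0^{u/2}\delta(e^w)^2\,dw
\le\big(\kappa_1^2/\gamma+o(1)\big)J(u),
\]
whether or not $\gamma$ is finite. Thus $J-\Gamma\to\infty$. So $\ell$ is
bounded from below, and $\sup\ell\ge J(n)-\Gamma(n)-C\to\infty$ on $E_3$.
Tightness gives $\QQ_n[E_3]\to0$.

\emph{The case $\kappa^2=\gamma$ with $A$ constant.} Now $\delta=1/\gamma$ and
$J-\Gamma$ is bounded. After adding a constant, we have $\ell\ge1$. By
\eqref{equ:drift}, $\drift\ell\le C(1+|\nu|)-(\Delta^W)^2$. The $dW$-coefficient
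of $\ell$ is $-\Gamma'(\zeta)\nu-\Delta^W$, and $\Gamma'(\zeta)\ge c$, so its
square is at least $c\nu^2-(\Delta^W)^2$. Hence
\[
\drift\log\ell\le C\,\frac{1+|\nu|}{\ell}-c\,\frac{\nu^2}{\ell^2}
\le C-\frac c2\,\frac{\nu^2}{\ell^2}.
\]
Apply the tightness statement to $\log\ell+\frac c2\int\nu^2\ell^{-2}\,dt$. It
shows that $\sup\ell$ and $\int\nu^2dt$ are tight. Then so is $\sup\zeta$, which
equals $n$ on $E_3$. Again $\QQ_n[E_3]\to0$.

In both cases $Z$ is a martingale, and Proposition~\ref{pro:pair} applies.\qed

\subsection{A proof of Theorem \ref{thm:two}(2)}
Here $A\le\gamma<\kappa^2$. Choose $1/\gamma<b<b_1<\kappa^2/\gamma^2$.
Lemma~\ref{lem:vol}(1) gives $\theta^2\ge b_1\nu^2-C$. The drift of
$(Z^bX)^\eps$ is $(Z^bX)^\eps$ times
\[
\tfrac\eps2\Big(b(\lambda^2+\nu^2)-\theta^2+\eps(\theta-b\lambda)^2
+\eps b^2\nu^2\Big),
\]
and this factor is bounded from above if $\eps>0$ is small. Fix such an $\eps$
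and put $M:=Z(Z^bX)^\eps$. Then $e^{-Ct}M_t$ is a $\PP$-supermartingale on
$[0,T]$.

Since $b>1/\gamma$, we have $y^bI(y)\to\infty$ as $y\to\infty$. So
$X\ge cI(Z)$ implies $Z\le M+C$. This applies on $\sN$, and at time $T$ on
$\{\vp_T=0\}$. Together with Lemma~\ref{lem:ZT}, it gives
\[
Z_{t'\wedge T}\le M_{t'\wedge T}+C+\Psi^*_t,\qquad t<T.
\]
Suppose that $Z$ is a martingale. Optional sampling and Lemma~\ref{lem:near}(1)
then yield a constant $C_1$ such that, a.s.,
\begin{equation}\label{equ:false}
Z_t\le C_1\big(Z_t(Z_t^bX_t)^\eps+\Psi(\eta_t)\big)\quad\text{for all }t<T.
\end{equation}
We show that, with positive probability, $Z$ is large at a time when $X$ is too
small for this to hold.

By Proposition~\ref{pro:jump}, there are constants $r_1,K_0>0$ and a compact
interval $\mathcal J\subset\{\Psi<\infty\}$ such that
\[
\PP\big[r_s\ge r_1,\ Z_s\le K_0,\ \eta_s\in\mathcal J\big]>0
\]
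for all $s$ close to $T$. Starting from this event, we use
Lemma~\ref{lem:steer}(2) to bring $\eta$ near a point $y_1$ at a time $s_1$,
while $X\le x_s:=2e^{-r_1^2/2(T-s)}$.
\begin{itemize}
\item Under (B2), let $y_1$ be an interior point of $\{\vp=0\}$ and $s_1:=T$.
Then $Z_{s_1}\ge U'(x_s)$.
\item Under (B3), let $y_1>0$ be small compared with $r_1$ and $s_1:=(s+T)/2$.
Then $Z_{s_1}\ge m_{s_1}\ge x_s^{-\gamma}h(s_1,2y_1)$ by Lemma~\ref{lem:D}.
\end{itemize}
In both cases the lower bound tends to infinity as $s\nearrow T$. Meanwhile
$\eta$ stays in a compact interval $\mathcal J'\subset\{\Psi<\infty\}$ that does
not depend on $s$. Fix $K_1>K_0$ with $K_1\ge2C_1\sup_{\mathcal J'}\Psi$. For
$s$ close to $T$, the process $Z$ crosses the level $K_1$ before $s_1$ with
positive probability. At that time \eqref{equ:false} gives
$\tot\le C_1(K_1^bx_s)^\eps$, which fails as $s\nearrow T$.

So $Z$ is a strict local martingale, and \eqref{F} has no minimizer.\qed

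\section{Sufficient conditions for attainment}\label{sec:attain}

To prove Theorem~\ref{thm:one}(2) we must show, for $\gamma=\infty$, that $Z$ is
a martingale and that $Z_T\le U'(\vp_T)$.

\subsection{An isolated worst outcome}
Assume (B2). Then $Z$ is a martingale by the proof of Theorem~\ref{thm:two}(1).
Since $\log U'(x)/\log(1/x)\to\infty$, Lemma~\ref{lem:basic}(3) gives
$r_t\to0$ a.s.

Fix rational numbers $y$, $w$ and $\eps\in(0,1)$ such that $U'\circ\vp\le w$ on
$[y-2\eps,y+2\eps]$, and let
\[
O:=(y-\eps,y+\eps)\times\big(w(1-\eps)^{-2},\infty\big).
\]
We check \eqref{equ:test} with $n=1-\eps$; constants may depend on $O$. The part
of the expectation on $\{\vp_T=0\}$ is at most $X_sZ_s/a$. On the other part,
\[
w\chi/(1-\eps)<Z_T<U'(\vp_T)\le U'(c_0).
\]
This forces $\chi<1-\eps$ or $|\eta_T-\eta_s|>\eps$, and it bounds the integrand
by $C(1+\chi^{-1/a})$. Lemma~\ref{lem:vol}(2) therefore gives
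\[
|\theta_t|\le C\big(1+e^{-c/\tau}/X_t\big)|\mu_t|\quad\text{on }
\{(\eta_t,Z_t)\in O\}.
\]
As $r_t\to0$, it follows that $\int_0^T\theta^2dt<\infty$, and hence $X_T>0$, on
$\{(\eta_T,Z_T)\in O\}$.

Almost surely, $\vp$ is continuous at $\eta_T$. Thus $\{Z_T>U'(\vp_T)\}$ is
covered, up to a null set, by countably many events $\{(\eta_T,Z_T)\in O\}$. But
$X_T=0$ on $\{Z_T>U'(\vp_T)\}$ by \eqref{equ:term}. So this event is null.\qed

\subsection{An independent factor}
Assume (B1), so that $\rho=0$, $B^\perp=B$ and $\mu=\lambda$. We first show that
the agent never gambles much faster than the hedger of a digital bet. The proof
uses coupling by a change of measure, as in the Harnack inequalities of
\cite{ATW06}.

\begin{lemma}\label{lem:speed}
If $\rho=0$, then $|\theta_t|\le C+r_t/\tau$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:vol}(2) with $n=0$ gives $|\theta|\le C(1+1/X)$, which suffices
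on $\{X\ge1\}$. Let $(X',Z')$ be the reflected pair of Section~\ref{sec:vol},
and write $\tau=T-s$. Fix constants $\alpha_0>0$ and
$0<\eps<\min(1,1/\alpha_0)$. We work on the event
$\{X_s<1,\ Z'_s>e^{-\eps}Z_s\}\in\sF_s$.

Let $\varrho$ be the first time after $s$ at which $X=1$, or $T$ if there is
none. Put
\[
k_u:=\frac{\eps\,(u\wedge\varrho-s)^+}{\lambda\tau},\qquad \hat B:=B-k,
\]
and let $(\hat X,\hat Z)$ be the pair $(X',Z')$ evaluated at the path
$(\hat B,W)$. It agrees with $(X',Z')$ at time $s$. Since $\eta$ does not
involve $B$, it also satisfies \eqref{equ:term}. Let $\hat\QQ\sim\PP$ be the
measure under which $\tB-k$ and $W$ are independent Brownian motions. On
$[s,T]$, $\hat X$ is an integral with respect to $\tB-k$, while $H:=Z/Z^0$ and
$\hat H:=\hat Z/(Z^0e^{\lambda k})$ are integrals with respect to $W$. The
nonnegative $\hat\QQ$-local martingale $\hat X\hat H$ has the law of $X'Z'/Z^0$
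under $\QQ^0$. Its expectation is therefore constant, so it is a martingale.

Choose $C_2$ such that
$e^{C_2\eps}\ge e^{\eps/a}+(e^{\eps/a}-1)\sup\vp$ for all $\eps\le1$, and define
\[
\psi_u:=\begin{cases}
X_u^{1-\alpha_0\eps}\exp\Big(C_2\eps+\dfrac{\eps(T-u)}{2\alpha_0\lambda^2\tau^2}\Big),
&s\le u\le\varrho,\\[1ex]
\psi_\varrho+e^{\eps/a}(X_u-1),&u>\varrho.
\end{cases}
\]
Because $\theta\dot k-\tot\alpha_0\eps\theta^2\le\dot k^2/(2\alpha_0\eps)$,
It\^o's formula shows that $\psi$ is a $\hat\QQ$-local supermartingale on
$[s,T)$. It has no $dW$-term. Hence
\[
\Pi:=(\hat X-\psi)^+(\hat H-e^{-\eps}H)^+
\]
is a product of two orthogonal nonnegative local submartingales. As
$\Pi\le\hat X\hat H$, it is a submartingale on $[s,T]$.

We claim that $\Pi_T=0$. Suppose that $\hat H_T>e^{-\eps}H_T$. If $\varrho=T$,
then $\lambda k_T=\eps$, so $\hat Z_T>Z_T$ and $\hat X_T\le X_T\le\psi_T$. If
$\varrho<T$, then $\hat Z_T>e^{-\eps}Z_T$, and \eqref{equ:scale} gives
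\[
\hat X_T\le e^{\eps/a}X_T+(e^{\eps/a}-1)\vp_T\le\psi_T.
\]
This proves the claim. So $\Pi_s=0$, that is, $X'_s\le\psi_s$. Varying $\eps$
over the rationals, we obtain
\[
\log\frac{X'_s}{X_s}\le
\Big(\alpha_0\log\frac1{X_s}+\frac1{2\alpha_0\lambda^2\tau}+C_2\Big)
\log^+\frac{Z_s}{Z'_s}
\]
whenever $X_s<1$ and $\log(Z_s/Z'_s)<\min(1,1/\alpha_0)$. By
Lemma~\ref{lem:expand}, $|\theta_t|$ is at most $|\lambda|$ times the bracket,
evaluated at $t$, on $\{X_t<1\}$. Minimize over rational $\alpha_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}(2) under \textup{(B1)}]
Put $Y:=U'(X_T+\vp_T)=Z_T\wedge U'(\vp_T)$.

\emph{Step 1: a bound for $Z$ in terms of $Y$.} Let $b>0$, let $K$ satisfy
$U'(K)\le1$, and put $e_t:=\exp((4r_t^2-b^2)/8\tau)$. By \eqref{equ:foc},
\[
Z_t\le\EE_t\big[Y\min(\xi,K/X_t)\big]+\EE_t\big[U'(X_T)\xi;\ X_T>K\big].
\]
Given $\sW_t$, the variable $Y$ is a decreasing function of $\xi$. So it is
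conditionally negatively correlated with $\min(\xi,K/X_t)$. Splitting at
$|\beta|=b$ and using \eqref{equ:gauss} and \eqref{equ:hold}, we get
\begin{equation}\label{equ:reg}
Z_t\le\big(e^{|\lambda|b}+CKe_t\big)\EE_t[Y]+e^{|\lambda|b}U'(K)+Ce_t^a.
\end{equation}

\emph{Step 2: $Z$ is a martingale.} Let $L:=\log(1+1/X)$, so that
$r^2\le2\tau L$. By Lemma~\ref{lem:speed},
\[
\drift(\tau L)\le-L+\tfrac\tau2\big(C+\sqrt{2L/\tau}\big)^2\le C(1+\tau L).
\]
Hence $\QQ_n[\sigma_n<T,\ r_{\sigma_n}>b/2]\le C/b^2$, uniformly in $n$. On
$\{r_t\le b/2\}$, inequality \eqref{equ:reg} gives $Z_t\le C_b(1+\EE_t[Y])$.
Therefore
\[
\QQ_n[\sigma_n\le T]\le C/b^2+C_b\,\EE[1+Z_T;\ \sigma_n\le T].
\]
Let $n\to\infty$, then $b\to\infty$, and use \eqref{equ:mart}.

\emph{Step 3: $Z_T=Y$.} By \eqref{equ:gauss},
$\PP[\xi\le C\mid\sW_t]\ge\tot$. With (B1), this gives on $\{X_t\le1\}$
\[
Z_t\ge\EE_t[Y]\ge\tot U'(CX_t)\,\PP_t[\vp_T\le X_t]
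\ge c\,U'(CX_t)X_t^{1/\alpha}e^{-C(1+\eta_t^2)/\tau}.
\]
Along a path with $\liminf_{t\nearrow T}r_t>0$, the ratio
$\log U'(CX_t)/\log(1/X_t)$ would thus stay bounded near $T$, while $X_t$ runs
through all small positive values. This contradicts $\gamma=\infty$. So a.s.\
there are times $t\nearrow T$ along which $r_t\to0$, and hence $e_t\to0$. Along
them, \eqref{equ:reg} gives $Z_T\le e^{|\lambda|b}(Y+U'(K))$. Let $b\searrow0$
and $K\to\infty$.
\end{proof}

\subsection{A proof of Corollary \ref{cor:davis}}
Consider the functional
\[
\mathfrak m\mapsto\EE[V(d\mathfrak m^r/d\PP)]+\langle\mathfrak m,x+\vp_T\rangle
\]
on the cone generated by the weak-$*$ closure of $\sM$, where $\mathfrak m^r$ is
the regular part of $\mathfrak m$. We use the following facts from
\cite[Section 2.4 and Theorem 5.2]{LSZ20}. The functional is weak-$*$ lower
semicontinuous and attains its minimum, which is $u(x)$. All minimizers have the
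same nonzero regular part. The conditional Davis prices of a bounded claim are
its values under the normalized minimizers.

Let $\mathfrak m$ be a minimizer and $z$ its total mass. By
\cite[Theorem 2.10]{LZ13}, $u(x)=v(z)+xz$.

If $\gamma=\infty$, then $z$ times the solution of \eqref{D} is also a
minimizer. The common regular part thus has mass $z$ and equals $\mathfrak m$.
So the minimizer, and with it every price, is unique.

Conversely, suppose that all prices are unique. A minimizing sequence for
\eqref{D} then has a single weak-$*$ cluster point, so it converges on every
event. By the Vitali--Hahn--Saks theorem the limit is countably additive. It is
an absolutely continuous martingale measure at which the objective of \eqref{D}
equals $v(z)$. The proof of Proposition~\ref{pro:pair} shows that its density is
$Z_T/z>0$. Hence \eqref{D} has a minimizer, and $\gamma=\infty$ by
Theorem~\ref{thm:one}(1).\qed

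\end{document}
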